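# Co-occurrence tensors identify latent classes up to the parameter count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to fit a mixture of product distributions is to match its *co-occurrences of order* $k$, that is, its marginals on $k$ variables at a time. We determine how many classes can be recovered from them. For every $k\ge 3$, counting parameters gives the exact answer once no variable holds more than a small fraction of all the categories. For triples over a common alphabet, it gives the exact answer in all but finitely many formats. Generic parameters are determined up to finitely many choices precisely when the count allows it, and uniquely when one more class would still fit.

A table of many categorical variables is too large to estimate, but the frequencies with which three or four values occur together are easy to collect. Kargas, Sidiropoulos and Fu [KSF] observed that these frequencies can determine the whole table if the population is a mixture of sufficiently few *latent classes*, within each of which the variables are independent. Their sufficient conditions leave open how many classes are allowed.

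There is an obvious ceiling. Suppose variable $j$ takes $b_j+1$ values, and put
$$D=1+\sum_{j=1}^n b_j,\qquad N=\sum_{|S|\le k}\ \prod_{j\in S}b_j .$$
A model with $r$ classes has $rD-1$ parameters, and its co-occurrences of order $k$ amount to $N-1$ numbers. So we need $r\le N/D$. For triples on many variables the ceiling is about $D^2/6$. The reductions to a single three-way tensor in [KSF, FUB] cannot get past about $D^2/27$. The invariance method of [BC] comes much closer, but leaves a window of order $D$ undecided.

This note shows that the ceiling is attained (Theorems 2.2 and 3.1). We split the Jacobian into pieces and make the number of conditions on each piece come out exactly right. For triples the pieces are quadratic, and the conditions on them are dependent. Each dependency can be sent to another piece of our choosing, which supplies the fine adjustment we need. Appendix A shows this on a six-dimensional example, best read alongside Lemma 1.3.

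## 1 Co-occurrence tensors and their ranks

**Definition 1.** Let $X_j\in\{0,\dots,b_j\}$ for $j\in[n]$, with $b_j\ge1$. The *items* of variable $j$ are the pairs $(j,a)$ with $1\le a\le b_j$, and each has a coordinate $y_{j,a}$.

A *hypergraph of observed marginals* is a family $\Delta$ of subsets of $[n]$ that is closed under taking subsets and contains every singleton. Let $L_\Delta$ be the complex span of the monomials $\prod_{j\in S}y_{j,a_j}$ with $S\in\Delta$, and let $N=\dim L_\Delta$.

For $I\subseteq[n]$, let $L_\Delta(I)$ be the subspace involving only variables in $I$. Write $N_I$ for its dimension and $D_I=1+\sum_{j\in I}b_j$. When $\Delta$ consists of all sets of size at most $k$, we write $L_k$ and $L_k(I)$.

**Definition 2.** A *model with $r$ classes* consists of positive weights $\pi_1,\dots,\pi_r$ summing to one and vectors $y_1,\dots,y_r$. The vector $y_i$ lists the item probabilities of a product distribution. The *co-occurrences* of the model are the numbers $\sum_i\pi_i\mu(y_i)$, for the monomials $\mu\in L_\Delta$.

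Each co-occurrence is the probability that the items of $\mu$ appear together. By inclusion–exclusion, these numbers are equivalent to the marginals on the sets of $\Delta$. If $\mathcal I$ has rows $(1,y_i)$, the co-occurrences of order $k$ are the entries of
$$\mathcal I^T\operatorname{diag}(\pi)\,\mathcal I^{\bullet(k-1)}$$
that involve no variable twice, where $\bullet$ is the row-wise Kronecker product. This is a weighted form of the face-splitting formula in [Bischof].

**Definition 3.** Let $L$ be a finite-dimensional space of polynomials in $m$ coordinates. A *condition* is a linear functional on $L$. The *double point* at $y$ consists of $m+1$ conditions: the value and the partial derivatives at $y$.

Let $\rho_r(L)$ be the rank of the double points at $r$ general points. Here *general* means outside a proper algebraic subset. No special choice of points has larger rank. The *capacity* and *slack* of $L$ are
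$$\operatorname{cap}(L)=\max\{r:\rho_r(L)=r(m+1)\},\qquad E(L)=\dim L-(m+1)\operatorname{cap}(L).$$
We call $L$ *nondefective* if $\rho_r(L)=\min\{r(m+1),\dim L\}$ for all $r$.

**Lemma 1.1.** *The map $(\pi_i,y_i)_{i\le r}\mapsto(\sum_i\pi_i\mu(y_i))_\mu$ from $\mathbb C^{rD}$ to $\mathbb C^N$ has generic Jacobian rank $\rho_r(L_\Delta)$.*

**Proof:** The column for $\pi_i$ is the value at $y_i$. The columns for $y_i$ are $\pi_i$ times the partial derivatives at $y_i$. $\square$

Two elementary facts will be used throughout. The increments $\rho_{r+1}-\rho_r$ are nonincreasing. Also, the value at a new general point raises the rank of any family of conditions by one, unless that rank is already $\dim L$. In particular, at most $\operatorname{cap}(L)$ general double points, together with any number of general values, have the largest rank their number allows.

**Lemma 1.2.** *Let $G$ be a space of polynomials in $m$ coordinates. Consider $\dim G-t$ conditions at a set of general points, consisting of the value at every point, all partial derivatives at some points, and derivatives along independent directions at each of $p$ other points.*

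*Suppose $F$ of the points carry only a value, and the directions are rational functions of the points other than these $F$. If*
$$t+F\ge E(G)+pm,$$
*then the conditions have rank $\min\{\dim G,\dim G-t\}$.*

**Proof:** Drop the $F$ values, and complete the $p$ partial points to double points. This leaves at most
$$\dim G-t-F+pm\le(m+1)\operatorname{cap}(G)$$
conditions. They include at most $\operatorname{cap}(G)$ double points, so they are independent. Hence the original conditions, without the $F$ values, are independent. Now restore those values one at a time. $\square$

Next we need a way to split a space of polynomials into pieces.

**Definition 4.** Let $L=\bigoplus_{\alpha\in\mathcal A}u^\alpha L_\alpha$, where $u\in\mathbb C^\beta$, the set $\mathcal A\subset\mathbb N^\beta$ is finite, and each $L_\alpha$ is a space of polynomials in $y\in\mathbb C^m$. Call the elements of $\mathcal A$ *cells*, and fix real *heights* $\eta_\alpha$.

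A *placed point* is a point $y$ together with exponents $\theta\in\mathbb R^\beta$ and a *support* $\mathcal B\subseteq\mathcal A$. It gives cell $\alpha$ the weight $w(\alpha)=\eta_\alpha+\langle\theta,\alpha\rangle$. We require the following.

- The weight has a unique maximizer, the *home* of the point.
- The support is affinely independent.
- Every $\alpha'\notin\mathcal B$ is an affine combination of cells of $\mathcal B$ that have weight at least $w(\alpha')+1$.

The *gap* is the difference between the two largest weights. If a unique cell has the second largest weight, it is the *runner-up*.

**Lemma 1.3.** *Given $r$ placed points, assign conditions to cells as follows.*

1. *Every cell in the support of a point receives the value at that point.*
2. *The home of a point receives all derivatives at that point.*
3. *Suppose a point $y$ has gap less than $1$ and has a runner-up. Suppose that, on its home, the derivative $\partial_v$ at $y$ is a combination of conditions from rule 1 and conditions from rule 2 at points of larger gap. Then the runner-up receives $\partial_v$ at $y$.*

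*Then $\rho_r(L)$ is at least the sum, over $\alpha$, of the rank on $L_\alpha$ of the conditions received by $\alpha$.*

**Proof:** Let $\tau\to\infty$. Put the $i$th point at $(y_i,u_i)$ with $u_{i,a}=\tau^{\theta_{i,a}}$, and write $f\in L$ as $\sum_\alpha\tau^{\eta_\alpha}u^\alpha h_\alpha$. The double point there spans the functionals
$$\sum_\alpha\tau^{w_i(\alpha)}\lambda(\alpha)h_\alpha(y_i)\quad(\lambda\text{ affine}),\qquad \sum_\alpha\tau^{w_i(\alpha)}\partial_vh_\alpha(y_i).$$

For $\alpha$ in the support, take $\lambda$ equal to $1$ at $\alpha$ and $0$ on the rest of the support. After normalization, the first functional is $h_\alpha(y_i)+O(\tau^{-1})$.

If the point has home $\alpha$ and gap $g$, the second functional normalizes to $\partial_vh_\alpha(y_i)+O(\tau^{-g})$. When there is a runner-up $\alpha'$, this error is
$$\tau^{-g}\partial_vh_{\alpha'}(y_i)+o(\tau^{-g}).$$
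In both functionals the errors involve only cells other than $\alpha$.

The conditions of rules 1 and 2 are therefore limits of functionals spanned by the double points. For rule 3, subtract the corresponding combination of normalized functionals. The home components cancel exactly, and the errors from the subtracted functionals are $o(\tau^{-g})$. Multiplying by $\tau^g$ gives the limit $\partial_vh_{\alpha'}(y_i)$.

Functionals with independent limits are independent for large $\tau$, and the bound follows. $\square$

The quadratic pieces are handled by the next lemma. Quadrics through general subspaces are treated in full in [CCG]. The case we need has a short proof.

**Lemma 1.4.** *Let $U_1,U_2,\dots$ be independent subspaces of $V$, and let $S,S'$ be general subspaces. Put $M=\dim V-\dim S$. Suppose the list $(d_j)$ of the dimensions of $S',U_1,U_2,\dots$ satisfies*
$$d_i+d_j\le M\quad(i\ne j),\qquad\sum_jd_j(d_j+1)\le\tfrac23M(M+1).\tag{1}$$
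*Then the sum $S\cdot V+\operatorname{Sym}^2S'+\sum_j\operatorname{Sym}^2U_j$ in $\operatorname{Sym}^2V$ is direct.*

**Proof:** The quotient by $S\cdot V$ is $\operatorname{Sym}^2(V/S)$. A general map $V\to\mathbb C^M$ restricts to independent general maps on the $U_j$. So it suffices to prove that general subspaces $W_j\subseteq\mathbb C^M$ satisfying (1) have independent symmetric squares.

We induct on $M$. The claim is clear if $\sum d_j\le M$. Otherwise, sort the dimensions decreasingly and take the largest $p$ with $\sigma=d_1+\dots+d_p\le M$. Then $p\ge2$ and $d_{p+1}\le\sigma/2$, so $\sigma>2M/3$.

Decrease each of $M,d_1,\dots,d_p$ by one. The second inequality in (1) survives, since its sides drop by $2\sigma$ and $4M/3$. The first could fail only if two unchanged dimensions summed to $M$. That would force four dimensions to equal $M/2$, which (1) excludes.

Choose general subspaces $W_j'$ of the new dimensions in a hyperplane. For $j\le p$, extend $W_j'$ by a general vector to get $W_j$, so that $W_1,\dots,W_p$ are independent. For $j>p$, let $W_j=W_j'$.

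Suppose $\sum\omega_j=0$ with $\omega_j\in\operatorname{Sym}^2W_j$. Contraction with the equation of the hyperplane sends $\omega_j$ into $W_j$, and to zero when $j>p$. By independence, every contraction vanishes. Thus $\omega_j\in\operatorname{Sym}^2W_j'$ for all $j$, and induction gives $\omega_j=0$. $\square$

We finish the section with a first estimate, valid for every hypergraph. Its proof adapts the stationarity argument of [Ådlandsvik, BC].

**Theorem 1.5.** *Let*
$$r^*=\min\Big\{\frac ND,\ \min_{I\subsetneq[n]}\frac{N-N_I}{D-D_I}\Big\}.$$
*Then $r^*-D+1\le\operatorname{cap}(L_\Delta)\le r^*$. For $L_k$ we have $r^*=N/D$, and hence $E(L_k)<D^2$.*

**Proof:** Write $L=L_\Delta$. The upper bound follows from $\rho_r\le N$ and $\rho_r\le N-N_I+rD_I$.

Let $T_x\subseteq L^*$ be the span of the double point at $x$, which has dimension $D$. For a tuple $Y$, let $\Sigma(Y)=\sum_{y\in Y}T_y$. For general $x$ and a general $r$-tuple $Y$, put
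$$\delta_r=\dim(T_x\cap\Sigma(Y))=D-(\rho_{r+1}-\rho_r).$$
This sequence is nondecreasing, at most $D$, and positive from $r=\operatorname{cap}(L)$ onward. So some $r\le\operatorname{cap}(L)+D-1$ has $\delta_r=\delta_{r+1}>0$. We show that this $r$ is at least $r^*$.

Deleting one point from a general $(r+1)$-tuple does not change the intersection with $T_x$. Exchanging points one at a time, we see that any two general $r$-tuples give the same intersection.

Let $Z$ be the intersection of $\Sigma(Y)$ over all $r$-tuples of rank $\rho_r$. Containing a given subspace is a closed condition on such tuples, so finitely many general tuples already cut out $Z$. Therefore $\dim(T_x\cap Z)=\delta_r$. Equivalently, a general double point has rank $D-\delta_r$ on $L'=Z^\perp$.

If $L'=0$, then $\rho_r=N$ and $r\ge N/D$.

Otherwise, let $I$ be the set of variables occurring in $L'$. The space $L'$ is invariant under invertible affine changes of the coordinates of each variable. It is therefore spanned by monomials and closed under differentiation, and it contains $1$ and all coordinates of the variables in $I$. Hence $D-\delta_r=D_I$, and $I\ne[n]$.

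Every polynomial annihilated by $r$ general double points lies in $L'\subseteq L(I)$. Thus
$$N-\rho_s(L)=N_I-\rho_s(L(I))\qquad(s=r,\ r+1).$$
It follows that $\rho_{r+1}(L(I))-\rho_r(L(I))=D_I$. Since increments are nonincreasing, $\rho_r(L(I))=rD_I$. So $rD\ge\rho_r(L)=N-N_I+rD_I$, and again $r\ge r^*$.

Finally, take $L=L_k$. Adding variable $j$ to $I$ increases $D_I$ by $b_j$ and $N_I$ by $b_j\dim L_{k-1}(I)$. Every monomial of $L_k(I)$ is a monomial of $L_{k-1}(I)$ times $1$ or a coordinate, so $\dim L_{k-1}(I)\ge N_I/D_I$. Hence $N_I/D_I$ is nondecreasing in $I$, which gives $r^*=N/D$. $\square$

## 2 Blocks and the exact count

We now add variables a few at a time and show that the slack shrinks at every step.

**Definition 5.** For $k\ge4$, a *block* is a pair of variables. For $k=3$, a block is either one variable with at least $100$ items, or a set of variables with at least $100$ and fewer than $200$ items in total.

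Suppose the variables consist of a block with $\beta$ items and a remaining set $I$ with $m$ items. Then $D=m+\beta+1$. Write
$$G=L_k(I),\qquad\bar b=\max_jb_j,\qquad\Gamma=\tfrac1{10}\max\{\beta,100\}\,m .$$

**Lemma 2.1.** *For every $k\ge3$ there is a constant $A_k\ge201$ with the following property. Assume that either*

- *(a) $m\ge A_k\bar b$; or*
- *(b) $k=3$, there are $n\ge4$ variables with $b$ items each, the block is one variable, and $b$ is sufficiently large in terms of $n$.*

*If $t=N-rD$ satisfies $t>-D$ and $t\ge E(G)-\Gamma$, then $\rho_r(L_k)=\min\{rD,N\}$.*

In both proofs below we may assume $t<D^2$, by Theorem 1.5. Thus $r=N/D+O(D)$.

Asymptotics are taken as $\bar b/m\to0$ in case (a), and as $b\to\infty$ in case (b). In case (a) we have $m\to\infty$ and $\beta=o(m)$. Moreover,
$$\frac{m(m-\bar b)\cdots(m-(j-1)\bar b)}{j!}\le\dim L_j(I)\le\binom{m+j}{j},$$
so $\dim L_j(I)\sim m^j/j!$ and $r\sim m^{k-1}/k!$.

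Each proof gives full rank to every cell other than $G$, and then applies Lemma 1.2 to $G$. We write $[a=1]$ for the indicator of $a=1$.

**Proof for $k\ge4$:** Let the two block variables have coordinates $u_1,\dots,u_b$ and $u'_1,\dots,u'_{b'}$. Name the cells of the monomials $1,u_a,u'_c,u_au'_c$ by $G,H_a,H'_c,K_{ac}$.

The cells $H_a$ and $H'_c$ carry $L_{k-1}(I)$, of dimension $h$. The cells $K_{ac}$ carry $L_{k-2}(I)$, of dimension $\kappa$. As exponent vectors, they satisfy
$$G+K_{ac}=H_a+H'_c.\tag{2}$$

Give height $4$ to each $K_{1c}$, height $2$ to the other $K_{ac}$, and height $0$ to the remaining cells. We use five types of placed points. All exponents are $-10$ except the one shown.

| Type | Exponent | Home | Support | Number |
|---|---|---|---|---|
| plain | none | $G$ | $G$, all $H$, all $H'$ | the rest |
| row $a$ | $\theta_a=-1$ | $G$ | $G$, all $H$, $K_{a1},\dots,K_{ab'}$ | $x_a$ |
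| $H_a$ | $\theta_a=1$ | $H_a$ | $G$, all $H$, $K_{a1},\dots,K_{ab'}$ | $s_a$ |
| $H'_c$ | $\theta'_c=1$ | $H'_c$ | $G$, all $H'$, $K_{1c},\dots,K_{bc}$ | $s'$ |
| corner $c$ | $\theta'_c=-3$ | $G$ | $G$, all $H'$, $K_{1c}$, $H_2,\dots,H_b$ | $e$ |

For each $a$, one point of type $H_a$ is *special* and has $\theta_a=1/2$ instead. It has gap $1/2$ and runner-up $G$. The other points of that type have gap $1$.

We check the supports. By (2), each is an affine basis, and all its cells have weight at least $-10$. A cell $K_{ac}$ with both exponents equal to $-10$ has weight at most $-16$, so it meets the requirement.

An omitted $H$ or $H'$ cell has weight $-10$, and (2) expresses it through support cells of weight at least $-9$. The only other omitted cells are $K_{ac}$ with $a\ge2$, at a corner-$c$ point. These have weight $-11$, and (2) expresses them through $G,H_a,H'_c$.

Define $s'$ and $e$ by
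$$s'(m+b)+e=h+b\kappa-r,\qquad0\le e<m+b,$$
and set
$$\sigma_a=r-b's'-b'e[a=1],\qquad s_a=\Big\lceil\frac{h-\sigma_a}{m}\Big\rceil,\qquad x_a=\kappa-s_a-s'-e[a=1].$$
We have $r\sim h/k$ and $\kappa\sim(k-1)h/m$. Therefore
$$s'\sim s_a\sim(1-1/k)\,h/m\sim\kappa/k.$$
Since $k\ge4$, we also have $e=o(\kappa)$, so $x_a>0$. The points that are not plain number at most $b\kappa+b'(s'+e)=o(r)$. The table thus describes a valid configuration of $r$ points.

Theorem 1.5 gives $\operatorname{cap}(L_{k-1}(I))\sim h/m$, which exceeds both $s'$ and $s_a$. We can now count the ranks.

*The cell $K_{ac}$* receives $x_a+s_a+s'+e[a=1]=\kappa$ general values, so it has full rank.

*The cell $H'_c$* receives $r-\sum_a(x_a+s_a)=r-b\kappa+bs'+e$ values and $ms'$ derivatives. These total $h$, so it has full rank.

*The cell $H_a$* receives $\sigma_a$ values and $ms_a$ derivatives, so it has full rank. Without the derivatives at the special point, its conditions are independent. Hence the directions at that point to which rule 3 applies form a space of dimension
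$$e_a=\sigma_a+ms_a-h.$$
The derivatives along this space pass to $G$. The space does not depend on the points of type $H'_c$, because those points put no condition on $H_a$.

Rules 1 and 2 hand out $rD$ conditions in total. After the excesses $e_a$ are passed on, the cell $G$ has
$$rD-(N-\dim G)=\dim G-t$$
conditions. Apply Lemma 1.2 with the $p=b$ special points and the $F=b's'$ points of types $H'_c$. We have $F=\Omega(m^2)$ and $\Gamma+bm=o(m^2)$, so
$$t+F\ge E(G)-\Gamma+F\ge E(G)+bm.$$
Thus $G$ has rank $\min\{\dim G,\dim G-t\}$, and Lemma 1.3 finishes the proof. $\square$

For $k=3$ the middle cells are quadratic, and their capacity is only one. The reason is the trapezoid rule: for a polynomial $h$ of degree at most two,
$$\partial_{y'-y}h(y)+\partial_{y'-y}h(y')=2\big(h(y')-h(y)\big).\tag{3}$$
We use this identity to move conditions between cells.

**Proof for $k=3$:** Let $Q=L_2(I)$. Identify the functionals on polynomials of degree at most two with $\operatorname{Sym}^2V$, where $V=\mathbb C^{m+1}$, and write $\hat y=(1,y)$.

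The value at $y$ is $\hat y^2$, and the double point spans $\hat y\cdot V$. The derivative $\partial_{y'-y}$ at $y$ is $2\hat y\hat y'-2\hat y^2$. The annihilator of $Q$ is $\bigoplus_j\operatorname{Sym}^2U_j$, where $U_j$ is the coordinate subspace of variable $j$.

We will apply Lemma 1.3 only to affinely independent cells. Every support is then the whole set of cells, and the home, runner-up and gap of each point can be chosen freely. By (3), rule 3 has the following consequence.

> (★) Let $y_0,\dots,y_{s-1}$ share a quadratic home and have gaps $1>g_0>\dots>g_{s-1}$. Then $y_j$ passes to its runner-up the $j$ derivatives $\partial_{y_i-y_j}$ at $y_j$, for $i<j$.

*Step 1: removing products inside the block.* Let $u_1,\dots,u_\beta$ be the block coordinates. Write
$$L_3=G\oplus H\oplus R,\qquad H=\bigoplus_au_aQ,$$
where $R$ is spanned by the monomials of degree at least two in $u$. Let $z$ be the number of quadratic monomials in $u$ that belong to $L_3$. If the block is one variable, then $z=0$ and $R=0$. Otherwise $z$ and $\beta$ are bounded by absolute constants. Take $z$ general double points.

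First, no nonzero $f\in R$ is annihilated by them. Each $y$-derivative of $f$ is a combination of the $z$ quadratic monomials and vanishes at $z$ general points. So $f$ depends only on $u$.

If $u_a$ belongs to variable $j$, then $\partial f/\partial u_a$ is a combination of linear and quadratic monomials in the other block variables. There are
$$(\beta-b_j)+z-b_j(\beta-b_j)\le z$$
of these. So this derivative also vanishes, and $f=0$.

Second, the $zD$ conditions are independent on $H\oplus R$. To bound their rank on $H$, give all the points home $u_1$ and runner-up $u_2$, as in (★). Let $S$ be the span of the $\hat y_i$. The first cell receives $S\cdot V$, the second receives $\operatorname{Sym}^2S$, and each other cell receives $z$ values. By Lemmas 1.3 and 1.4, the rank on $H$ is at least
$$z(m+1)-\binom z2+\binom{z+1}2+(\beta-2)z=z(D-1).$$

The double points also span the $z$ evaluations of $\sum_au_a\partial_{u_a}f-f$. This operator is zero on $H$ and invertible on $R$, and $z\le\dim R$. These evaluations therefore supply the remaining rank $z$.

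Let $W\subseteq L_3$ be the subspace annihilated by the $z$ double points. We have shown that $W$ has codimension $zD$, meets $R$ trivially, and projects onto $G$.

Choose generic weights on the coordinates that order the monomials of $L_3$ first by $u$-degree. Let $L^\circ$ be the span of the lowest monomials of elements of $W$. Then
$$L^\circ=G\oplus\bigoplus_{a=1}^\beta u_aQ_a,\qquad\dim L^\circ=N-zD,$$
where each $Q_a$ is $Q$ with at most $\gamma=zD-\dim R\le z\beta$ monomials deleted. The number $\gamma$ is bounded by an absolute constant.

Rescaling coordinates preserves generic ranks, and $L^\circ$ is a limit of rescalings of $W$. With $r^\circ=r-z$, we obtain
$$\rho_r(L_3)\ge zD+\rho_{r^\circ}(L^\circ).\tag{4}$$
When $z=0$ this holds with $L^\circ=L_3$.

*Step 2: routing the dependencies.* Call the cell $u_aQ_a$ *cell $a$*, with indices modulo $\beta$. It receives $r^\circ$ values, so it needs $T_a=\dim Q_a-r^\circ$ further conditions. Define integers $s_a$ and $e_a$, for $1\le a\le\beta$, by
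$$\sum_{c\le a}s_c=1+\Big\lceil\frac1m\sum_{c\le a}T_c\Big\rceil,\qquad e_a=\sum_{c\le a}(ms_c-T_c)\in[m,2m).$$
The $T_a$ differ by at most $\gamma<m$, so the $s_a$ differ by at most $3$.

In case (a), $s_a\sim m/3$. In case (b),
$$m=(n-1)b,\qquad\dim Q\sim\binom{n-1}2b^2,\qquad r\sim\frac13\binom{n-1}2b^2,$$
so $s_a\sim(n-2)b/3$. In both cases we eventually have
$$0.21m\le s_a\le0.34m,\qquad\sum_as_a<r^\circ.$$

Form a *group* of $s_a$ points with home $a$, numbered from $0$ as in (★). Give the remaining points home $G$. Group $a$ passes on $P_a=\binom{s_a}2$ derivatives in all. Put
$$\lambda_a=e_a+\max_cP_c-P_a\le3.02m,\qquad\ell=\lceil3\sqrt m\rceil.$$
Choose the runners-up in group $a-1$ as follows.

- Send to cell $a+1$ a set of points whose numbers are at most $\ell$ and sum to $\lambda_a$. This is possible because $0\le\lambda_a\le\binom{\ell+1}2$.
- If $a=1$, send to $G$ ten points whose numbers exceed $\ell$ and sum to $e_\beta$. Such sums take every integer value from $10\ell+55$ to $10s_\beta-55$, a range containing $[m,2m]$.
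- Send all other points to cell $a$.

Cell $a$ thus receives
$$J_a=P_{a-1}-\lambda_a-e_\beta[a=1]+\lambda_{a-1}$$
passed derivatives. With $e_0=e_\beta$, the definitions give
$$ms_a-P_a+J_a=ms_a-e_a+e_{a-1}-e_\beta[a=1]=T_a.\tag{5}$$

*Step 3: the quadratic cells have full rank.* Fix $a$. Let $S$ be spanned by the vectors $\hat y$ of group $a$. Let $S'$ be spanned by those of group $a-1$ and those numbered at most $\ell$ in group $a-2$. These are general subspaces.

Merge the homogenizing coordinate and all $U_j$ involved in the deleted monomials into one subspace, of dimension at most $1+2\gamma\bar b$. The annihilator of $Q_a$ lies in the sum of the symmetric squares of the resulting subspaces.

We check (1) with $M=m+1-s_a$. In case (a), $M\sim2m/3$ and $\dim S'\sim m/3$. All other dimensions are $o(m)$ and sum to $m+1$. So the pairwise inequalities hold, and
$$\sum d_j(d_j+1)\sim M^2/4.$$

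In case (b), $M\sim(2n-1)b/3$ and $\dim S'\sim(n-2)b/3$. The other dimensions are $1$ and $n-1$ copies of $b$. For $n\ge4$ the pairwise inequalities hold, and
$$\frac{\sum d_j(d_j+1)}{M(M+1)}\longrightarrow\frac{n^2+5n-5}{(2n-1)^2}<\frac23.$$

By Lemma 1.4, the space $S\cdot V\oplus\operatorname{Sym}^2S'$ injects into $Q_a^*$. The double points of group $a$ span $S\cdot V$, of dimension $s_a(m+1)-P_a$. The values at the points spanning $S'$, together with the $J_a$ passed derivatives, are independent in $\operatorname{Sym}^2S'$.

The remaining values are general. By (5), they bring the rank to $r^\circ+T_a=\dim Q_a$.

*Step 4: the cell $G$.* The number of conditions on $G$ is
$$r^\circ+m\Big(r^\circ-\sum_as_a\Big)+e_\beta=r^\circ D-\sum_a\dim Q_a=\dim G-t.$$
The passed derivatives sit at ten points. Their directions are independent at each point and depend only on group $\beta$.

Apply Lemma 1.2 with $p=10$ and $F=\sum_{a<\beta}s_a$. Since $\beta\ge100$,
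$$F-10m\ge0.21(\beta-1)m-10m\ge\Gamma.$$
So $G$ has rank $\min\{\dim G,\dim G-t\}$. Lemma 1.3 and (4) finish the proof. $\square$

**Theorem 2.2.** *There are constants $C_k$, for $k\ge3$, and $b_0$ such that $L_k$ is nondefective in each of the following cases:*

1. *$\sum_jb_j\ge C_k\max_jb_j$;*
2. *$k=3$, $n\ge3$, and $b_1=\dots=b_n\ge b_0$.*

*In particular, for a common alphabet size $q\ge2$, the space $L_k$ is nondefective whenever $n\ge C_k$. The space $L_3$ is nondefective for all but finitely many pairs $(n,q)$ with $n\ge3$.*

**Proof:** For the first case, take $C_k=15(A_k+200)$. A block has at most $200\bar b$ items. Remove blocks until fewer than $(A_k+200)\bar b$ items remain; at least $A_k\bar b$ will be left.

Now put the blocks back in reverse order. Let $m_0<\dots<m_\nu$ be the successive item counts, so that $m_\nu\ge15m_0$. Let $E_i$ be the slack at stage $i$, and let $\Gamma_i$ be the value of $\Gamma$ for the next block. Write $D_i=m_i+1$. Then
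$$D_{i+1}\le2m_i,\qquad\Gamma_i\ge5D_{i+1}.$$

Suppose $E_i\le\Gamma_i-D_{i+1}$ at some stage $i<\nu$. Then Lemma 2.1 applies for every $t>-D_{i+1}$, so stage $i+1$ is nondefective. Its slack is less than $D_{i+1}$, so the same inequality holds at the next stage. By induction the last stage is nondefective.

Suppose instead that this never happens. Apply Lemma 2.1 with the smallest possible $t\ge\max\{0,E_i-\Gamma_i\}$. It gives
$$E_{i+1}\le E_i-\Gamma_i+2D_{i+1}\le E_i-\tfrac35\Gamma_i\le E_i-\tfrac1{50}(m_{i+1}^2-m_i^2),$$
where the last step uses $m_{i+1}+m_i\le3m_i$. Theorem 1.5 gives $E_0<4m_0^2$. Summing, we get
$$E_\nu<4m_0^2-\tfrac{224}{50}m_0^2<0,$$
which is impossible.

For the second case, only the finitely many $n<C_3$ remain. Lickteig proved that, for $q\ne3$, the tensors of rank at most $r$ in $(\mathbb C^q)^{\otimes3}$ form a set of dimension $\min\{r(3q-2),q^3\}$ [Lickteig]. This is the case $n=3$.

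Add one variable at a time using Lemma 2.1(b). If $G$ is nondefective, then $E(G)\le m$, while $\Gamma\ge10m$ and $D\le2m$. So the lemma again applies for every $t>-D$. $\square$

## 3 Hypergraphs and identifiability

**Definition 6.** Models with $r$ classes are *finitely identifiable* from $\Delta$ if a general one shares its co-occurrences with only finitely many models having at most $r$ classes. They are *identifiable* if a general one shares them only with its own relabelings.

**Theorem 3.1.** *Under either hypothesis of Theorem 2.2, models with $r$ classes are finitely identifiable from their co-occurrences of order $k$ if and only if*
$$r\le N/D.$$
*They are identifiable whenever $r\le N/D-1$.*

*For arbitrary alphabets, and any $\Delta$ in which every variable belongs to an observed pair, they are identifiable when $r\le r^*-D$ and are not finitely identifiable when $r>r^*$.*

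**Proof:** Consider the map of Lemma 1.1. Its coordinate for $\mu=1$ is $\sum\pi_i$, and the map is homogeneous in the weights. The valid models are Zariski dense in the hyperplane $\sum\pi_i=1$. So its generic properties hold for general models.

If $\rho_r=rD$, the general fiber is finite. If $\rho_r<rD$, the constant rank theorem gives a real fiber of positive dimension through a general model, and nearby points of that fiber are valid models. Thus finite identifiability is equivalent to $r\le\operatorname{cap}(L_\Delta)$.

For uniqueness we use the following theorem of Massarenti and Mella [MM]. Let $X\subseteq\mathbb P^{N-1}$ be an irreducible variety of dimension $D-1$ that spans the space and has a generically finite Gauss map. If $(r+1)D\le N$ and the $(r+1)$st secant variety has dimension $(r+1)D-1$, then a general point of the $r$th secant variety has a unique decomposition into $r$ points of $X$.

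Take $X$ to be the closure of the image of $y\mapsto(\mu(y))_\mu$. On an affine chart, $X$ is a graph, so its tangent space determines every derivative $\partial_v\mu(y)$. Since each variable belongs to an observed pair, these derivatives include all coordinates of $y$. The Gauss map is therefore injective on this chart.

Identifiability follows for $r\le\operatorname{cap}(L_\Delta)-1$. Theorems 2.2 and 1.5 give the stated ranges. $\square$

**Remark 1.** In the identifiable range, the marginals of order $k$ of a general model determine its entire joint distribution among models with at most $r$ classes. This is the recovery problem of [KSF]. The same statement applies to crowdsourcing, where the variables are annotators and the classes are the true labels.

**Remark 2.** Grouping variables into three sets is the standard route to identifiability of latent class models [AMR]. It was applied to low-order marginals in [KSF]. Flores, Usevich and Brie [FUB] refined the resulting bounds and computed Jacobian ranks numerically for several hypergraphs.

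Keeping only triples that cross the three sets retains at most $((D+2)/3)^3$ numbers. This explains the limit of about $D^2/27$ classes. On many variables, the true threshold is larger by a factor of $9/2$.

**Remark 3.** The closest general result is that of Blomenhofer and Casarotti [BC]. For invariant varieties in irreducible representations, they confine defectivity to a window whose width is of the order of the dimension. For a common alphabet, applying their theorem to the top-degree co-occurrences already gives the leading term of the threshold.

Theorem 1.5 is their argument carried out for our reducible spaces. The new contribution is Section 2, which closes the window.

**Remark 4.** Lemma 1.3 belongs to the family of Horace and tropical degenerations [AH, AOP, Draisma]. The idea of wearing down an initial loss over many inductive steps also appears in the asymptotic theorem of Alexander and Hirschowitz [AH]. The dependence of double points on quadrics is the familiar reason that cubics need separate treatment [BO].

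Alexandr, Kileel and Sturmfels [AKS] study the related varieties of moments of one fixed total degree and obtain partial ranges by tropical methods. We do not address their conjectures.

**Remark 5.** Some hypotheses are needed. For $k=2$, identity (3) gives $\rho_2<2D$, so even two classes are never finitely identifiable. For $k=3$ and four binary variables we have $N/D=3$. Yet three classes give rank only $14$ rather than $15$, even with the full table [CGG].

Three questions remain. In the setting of Theorem 2.2, we decide finite identifiability for every $r$, but uniqueness is left open at the single value $r=\lfloor N/D\rfloor$. Our constants are large, and we have not listed the exceptional small formats. Finally, the proof gives no efficient recovery algorithm near the threshold.

## Appendix A: Examples

Here is rule 3 in its smallest setting. Let $f=u_1h_1(y)+u_2h_2(y)$, where $h_1,h_2$ are quadratics in one coordinate. This space has dimension six. Put double points at
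$$(y,u_1,u_2)=(0,1,\varepsilon^2)\qquad\text{and}\qquad(1,1,\varepsilon).$$
Their conditions span
$$h_1(0),\quad h_1(1),\quad h_2(0),\quad h_2(1),\quad h_1'(0)+\varepsilon^2h_2'(0),\quad h_1'(1)+\varepsilon h_2'(1).$$

Setting $\varepsilon=0$ puts four conditions on $h_1$ and two on $h_2$, for a rank of only five. Instead, add the last two conditions, subtract $2(h_1(1)-h_1(0))$, and divide by $\varepsilon$. By (3), the result is
$$h_2'(1)+\varepsilon h_2'(0).$$
The lost condition has moved to the runner-up, and the limit now has rank six.

For the threshold itself, take triples of $n$ binary variables. Then $D=n+1$ and
$$N=1+n+\binom n2+\binom n3=\frac{(n+1)(n^2-n+6)}6 .$$
For large $n$, general models are therefore identifiable for
$$r\le\frac{n(n-1)}6,$$
and they are not finitely identifiable for $r>n(n-1)/6+1$.

## References

[Ådlandsvik] B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.* 392, 1988.

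[AH] J. Alexander and A. Hirschowitz. An asymptotic vanishing theorem for generic unions of multiple points. *Invent. Math.* 140, 2000.

[AKS] Y. Alexandr, J. Kileel and B. Sturmfels. Moment varieties for mixtures of products. *ISSAC*, 2023. arXiv:2301.09068.

[AMR] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.

[AOP] H. Abo, G. Ottaviani and C. Peterson. Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361, 2009.

[BC] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

[Bischof] B. Bischof. Higher order co-occurrence tensors for hypergraphs via face-splitting. arXiv preprint, 2020.

[BO] M. C. Brambilla and G. Ottaviani. On the Alexander–Hirschowitz theorem. *J. Pure Appl. Algebra* 212, 2008.

[CCG] E. Carlini, M. V. Catalisano and A. V. Geramita. Subspace arrangements, configurations of linear spaces and the quadrics containing them. *J. Algebra* 362, 2012.

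[CGG] M. V. Catalisano, A. V. Geramita and A. Gimigliano. Secant varieties of $\mathbb P^1\times\dots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.* 20, 2011.

[Draisma] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.

[FUB] P. Flores, K. Usevich and D. Brie. Coupled tensor models for probability mass function estimation: Part II, uniqueness of the model. arXiv preprint, 2025.

[KSF] N. Kargas, N. D. Sidiropoulos and X. Fu. Tensors, learning, and "Kolmogorov extension" for finite-alphabet random vectors. *IEEE Trans. Signal Process.* 66, 2018.

[Lickteig] T. Lickteig. Typical tensorial rank. *Linear Algebra Appl.* 69, 1985.

[MM] A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.* 173, 2024.
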